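\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbf K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\ii}{\mathrm i}

\title{Adaptive Projections for Spectral Algorithms:\\ Krylov Sketches Are Optimal at Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections make spectral algorithms cheaper by replacing the Gram matrix with its products with $m$ vectors. Existing theory gives values of $m$ that suffice, while the known lower bounds for adaptive randomized methods use specially chosen spectra or very large eigenvalue multiplicities. In this paper, we prove a lower bound at every spectrum. In fixed design regression, under general source conditions and in Sobolev norms, every sketch of dimension $m$ has risk at least a constant times an explicit polynomial approximation error of degree $12m$. The sketch may be randomized and may adapt to the responses and to earlier products. The bound is local: it holds over the Gram matrices whose ordered eigenvalues are the given ones shifted by at most four positions. A deterministic Krylov sketch attains the same approximation error, together with the usual statistical rate, once $m$ is multiplied by a constant. When the eigenvalues are repeated, the spectrum may even be known exactly, and the minimal residual method is optimal within a factor of about four among all randomized matrix--vector algorithms. The proofs rest on an exact identity: if two copies of an eigenvalue are deleted, the law of everything seen by an algorithm with $m$ products is a polynomial of degree at most $2m$ in the deleted value.
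\end{abstract}

\section{Introduction}

Spectral algorithms estimate a regression function by applying a filter to the Gram matrix $\K$ of a kernel. They include kernel ridge regression (KRR), gradient methods and spectral cutoff. Random projections reduce their cost by working only with $\K G^\top$, where the sketch matrix $G$ has $m\ll n$ rows. For moderately smooth targets, a projection dimension of the order of the effective dimension preserves the optimal rate, up to logarithmic factors \citep{rudi15,yang17,lin20}. Recently, \citet{wang26} extended these guarantees in Sobolev norms to general source conditions and to a larger mis-specified range. They ask for a fully general information-theoretic lower bound on $m$.

If the subspace is chosen without looking at the responses, a Kolmogorov width gives such a bound. The difficulty lies with sketches whose rows depend on the responses and on earlier products. This class contains kernel conjugate gradients \citep{blanchard16}, block Lanczos methods, and randomized Nystr\"om preconditioning \citep{frangella23}. The speed of these methods depends on how the eigenvalues are arranged, and the effective dimension does not capture this. A general answer therefore has to be given spectrum by spectrum.

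For deterministic algorithms, such an answer is classical: Krylov information is optimal within a factor of about two on orthogonally invariant classes of linear systems \citep{chou87,nemirovsky92}. The adversary argument behind it does not apply to random sketches. Randomized lower bounds have mainly followed two routes. The first draws the matrix from a Gaussian or Wishart ensemble \citep{simchowitz18,braverman20}, so the ensemble dictates the spectrum. The second reduces an adaptive algorithm to a block Krylov method with of order $m^2$ vectors \citep{chewi24}. It allows prescribed eigenvalues, but needs a dimension at least quadratic in $m$. The general theorem of \citet[Theorem~2.4]{derezinski26} assumes a dimension of order $m^6$, and they leave smaller dimensions open. Their work and that of \citet{shamir26} settle the worst case for a given condition number in unrestricted dimension. In regression, however, multiplicities polynomial in $m$ inflate the effective dimension polynomially and so change the statistical problem. To our knowledge, no tight lower bound was known for a general spectrum with bounded multiplicities.

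In this paper, we prove such a bound for fixed design regression. The main contributions are as follows.

\smallskip
\noindent\textbf{A lower bound at every spectrum.} Theorem~\ref{thm:lower} bounds the risk of every adaptive sketch from below, locally around an arbitrary Gram matrix. It needs no capacity or embedding condition, and its constants are absolute. Theorem~\ref{thm:upper} gives the matching upper bound for a deterministic Krylov sketch.

\smallskip
\noindent\textbf{Known spectra and individual data sets.} Theorem~\ref{thm:orbit} is a randomized counterpart of the theorem of Chou and Nemirovsky. It holds for an exactly known spectrum whose eigenvalues are repeated. Theorem~\ref{thm:filter} treats an arbitrary filter and an arbitrary response vector, with multiplicities increased by $O(\log m)$.

\smallskip
\noindent\textbf{A polynomial identity.} All the lower bounds follow from Proposition~\ref{prop:identity}, an exact identity valid for every adaptive algorithm in every dimension. We use it in the spirit of the polynomial method of query complexity \citep{beals01}. Its non-adaptive form is related to the recurrences for simplex splines \citep{micchelli80} and to determinantal formulas for corners of Hermitian orbits \citep{olshanski13}.

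\smallskip
\noindent\textbf{Notations.} We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\|\cdot\|$ is the Euclidean norm. All maps are Borel measurable. The proofs are in the Supplementary Material.

\section{Preliminaries}

\subsection{Gram Matrix and Sobolev Norms}

Fix inputs $x_1,\dots,x_n$ and a positive semidefinite kernel $K$. Let $\K=(K(x_i,x_j)/n)_{i,j}$ have eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$ with $\mu_1>0$, and put $\mu_i=0$ for $i>n$. We identify a function $f$ with the vector $n^{-1/2}(f(x_i))_i$ and observe
\[
y=f^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I/n),\quad\sigma\ge0.
\]
A kernel expansion over the inputs corresponds to a vector $\K a$ with $a\in\R^n$. For $\gamma\in[0,1]$ and $f$ in the range of $\K$, the Sobolev norm is $\|f\|_\gamma=\|\K^{-\gamma/2}f\|$. This is the interpolation norm for the empirical measure. It is the prediction norm when $\gamma=0$ and the RKHS norm when $\gamma=1$. The effective dimension is $\mathcal N(t)=\sum_i\mu_i/(\mu_i+t)$.

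\subsection{General Source Condition}

\begin{assumption}[\textbf{General source condition}]\label{ass:source}
We have $f^*=\phi(\K)w$ with $\|w\|\le R$. Here $\phi(0)=0$, and $\psi(t)=\phi(t)t^{-\gamma/2}$ is positive, continuous and non-decreasing on $(0,\infty)$.
\end{assumption}

\begin{assumption}[\textbf{Finite order}]\label{ass:order}
For some integer $\tau\ge1$, the function $\psi(t)/t^\tau$ is non-increasing.
\end{assumption}

Both hold for the H\"older condition $\phi(t)=t^{s/2}$ with $s>0$ and $\gamma\le s\le2\tau+\gamma$. Assumption~\ref{ass:order} is used only for upper bounds.

\subsection{Residual Polynomials}

For a non-empty finite set $S\subset(0,\infty)$, let
\[
E_k(S)=\min\Big\{\max_{\lambda\in S}|p(\lambda)|:\ \deg p\le k,\ p(0)=1\Big\}.
\]
This quantity governs the worst-case convergence of conjugate gradients \citep{greenbaum79}. We write $\Lambda$ for the set of positive eigenvalues of $\K$, and $\Lambda_t=\Lambda\cap[t,\infty)$.

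\section{Spectral Algorithms and Adaptive Projections}

The spectral algorithm with filter $g$ returns $\K g(\K)y$. Its projected versions see $\K$ only through the products with the rows of a sketch matrix. The next definition keeps this restriction and no other.

\begin{definition}[\textbf{Adaptive sketch}]\label{def:sketch}
An \emph{$m$-sketch estimator} receives $y$ and an independent random seed. For $l=1,\dots,m$, it chooses $v_l\in\R^n$ as a function of everything seen so far and observes $\K v_l$. It then chooses any $\widehat a\in\R^n$ from this information and returns $\K\widehat a$.
\end{definition}

The computation between products is unrestricted and exact. The vector $\widehat a$ need not lie in the span of the $v_l$.

\smallskip
\noindent\textbf{Randomized sketches and sub-sampling.} The projected estimators in \citet{yang17}, \citet{lin20} and \citet{wang26} have coefficients determined by $G$, $\K G^\top$ and $y$. Sub-Gaussian sketches, randomized orthogonal systems and plain Nystr\"om sampling are thus covered, for every filter. Leverage score sampling is covered when the scores are themselves obtained from products.

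\smallskip
\noindent\textbf{Krylov sketches.} The Krylov sketch takes $v_l=\K^{l-1}y$. It computes $q(\K)y$ for every polynomial $q$ of degree at most $m$. It also computes the minimal residual (MINRES) iterate, which minimizes $\|y-\K a\|$ over the span of the $v_l$. For $y$ in the range of $\K$, this residual is at most $E_m(\Lambda)\|y\|$.

\section{Main Results}

In this section, we first give the lower bounds and then show that Krylov sketches attain them. A lower bound cannot hold for a single known matrix, since an estimator could have that matrix built in. We therefore hide the eigenvectors and allow a small change in the multiplicities.

\begin{definition}[\textbf{Local minimax risk}]
Let $\mathcal U(\K)$ be the set of symmetric $n\times n$ matrices $\K'$ whose ordered eigenvalues satisfy
\[
\mu_i'\in\{\mu_i,\mu_{i+1},\dots,\mu_{i+4}\}\qquad\text{for all }i.
\]
Define
\[
\Risk_m=\inf_{\widehat a}\ \sup_{\K'\in\mathcal U(\K)}\ \sup_{\|w\|\le R}\ \E\|\K'\widehat a-\phi(\K')w\|_\gamma^2 .
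\]
The infimum is over $m$-sketch estimators. The data, the products and the norm all refer to $\K'$.
\end{definition}

The estimator may depend on $(\mu_i)$, $\phi$, $R$ and $\sigma$. The effective dimension of each $\K'\in\mathcal U(\K)$ lies between $\mathcal N(t)-4$ and $\mathcal N(t)$. No bound is imposed on its diagonal entries. Since $n$ products reveal the matrix, $\Risk_n$ is the minimax risk without computational constraints.

\begin{definition}[\textbf{Projection error}]
For $k\ge1$, let $\Delta_k=\max_{t\in\Lambda}\psi(t)E_k(\Lambda_t)$.
\end{definition}

\subsection{Minimax Lower Bounds for Adaptive Sketches}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:source}, for every $\K$, $\gamma\in[0,1]$, $\sigma\ge0$ and $m\ge1$,
\[
\Risk_m\ \ge\ \frac{R^2\Delta_{12m}^2}{576}.
\]
\end{theorem}

Theorem~\ref{thm:lower} makes no assumption on the decay, the gaps or the multiplicities of the eigenvalues. If the eigenvalues are repeated, the next theorem dispenses with any change of the spectrum.

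\begin{theorem}\label{thm:orbit}
Let $S$ be a non-empty set of positive eigenvalues of $\K$, each of multiplicity at least two, and let $\delta\in(0,1)$. For every $m$-sketch estimator, there are an orthogonal conjugate $\K'=O\K O^\top$ and a unit vector $y$ in the sum of its eigenspaces for $S$ such that, on input $(\K',y)$, with probability at least $1-\delta$,
\[
\|y-\K'\widehat a\|^2\ \ge\ \frac{\delta^2}{96}\,E_{4m+4}(S).
\]
In particular, suppose that Assumption~\ref{ass:source} holds with $\gamma=0$ and that every element of $\Lambda$ is repeated. Then the minimax risk over the orthogonal conjugates of $\K$ alone is at least $R^2\Delta_{4m+4}^2/768$.
\end{theorem}

To interpret Theorem~\ref{thm:orbit}, let $\K$ be positive definite with repeated eigenvalues. Suppose that a randomized algorithm, designed for this one spectrum, uses $m$ products and reaches relative residual $\eta\le1/384$ with probability greater than $1/2$ on every input with this spectrum. Then $E_{4m+4}(\Lambda)\le384\eta^2\le\eta$. Hence MINRES, which knows nothing about the spectrum, reaches the same accuracy with $4m+4$ products.

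\begin{remark}\label{rem:complex}
For complex Hermitian matrices, with unitary conjugation and complex products, the first assertion of Theorem~\ref{thm:orbit} needs no multiplicity assumption. In that setting MINRES is optimal, in the above sense, on the orbit of every positive definite matrix. The proof is the same, as explained in Section~\ref{sec:lower}.
\end{remark}

\begin{remark}
Methods built from Gaussian vectors, inner products and linear combinations perform identically on $(\K,y)$ and $(O\K O^\top,Oy)$. For such methods the rotation can be omitted, and Theorem~\ref{thm:orbit} is a statement about the given Gram matrix.
\end{remark}

The preceding bounds take a supremum over targets. We can also fix the response vector and ask for an approximation of a given spectral algorithm.

\begin{theorem}\label{thm:filter}
Fix $\K$, $y\in\R^n$, a function $g:[0,\infty)\to\R$, $\gamma\in[0,1]$ and $m\ge1$, and put $L=\lceil\log_2(8m+8)\rceil$. Let $\mathcal F$ consist of the inputs
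\[
(\K',y')=\big(O(\K\oplus D)O^\top,\ O(y\oplus0)\big).
\]
Here $O$ is orthogonal, and $D$ is diagonal of size $2L|\Lambda|$ with entries in $\Lambda\cup\{0\}$, each element of $\Lambda$ occurring at most $2L$ times. Then every $m$-sketch estimator satisfies
\[
\sup_{(\K',y')\in\mathcal F}\E\|\K'\widehat a-\K'g(\K')y'\|_\gamma^2\ \ge\ \frac14\min_{\deg q\le2m}\|\K q(\K)y-\K g(\K)y\|_\gamma^2 .
\]
\end{theorem}

The minimum on the right is attained on every input in $\mathcal F$ by the Krylov sketch of dimension $2m$. The filter is arbitrary, so spectral cutoff is included.

\subsection{Learning Rates for Krylov Sketches}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:source} and~\ref{ass:order}, let $m\ge\tau+1$ and $k=\lfloor m/(\tau+1)\rfloor$. Then
\[
\Risk_m\ \le\ C_\tau\big(R^2\Delta_k^2+\mathfrak S\big),\qquad
\mathfrak S=\inf_{t>0}\Big\{R^2\psi(t)^2+\frac{\sigma^2\mathcal N(t)}{n\,t^{\gamma}}\Big\},
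\]
where $C_\tau$ depends only on $\tau$. The bound still holds if the infimum in $\Risk_m$ is restricted to the estimators $\widehat a=q(\K')y$ with a deterministic polynomial $q$ of degree less than $m$.
\end{theorem}

The term $\mathfrak S$ is the usual bias--variance bound for spectral algorithms without projection. Whenever that bound is sharp, that is, $\mathfrak S\lesssim\Risk_n$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\Risk_n+R^2\Delta_{12m}^2\ \lesssim\ \Risk_m\ \lesssim\ \Risk_n+R^2\Delta_{\lfloor m/(\tau+1)\rfloor}^2 .
\]
The cost of projection is thus determined up to constant factors in the risk and in the dimension, with no logarithmic loss.

\begin{remark}\label{rem:krr}
The polynomial in Theorem~\ref{thm:upper} is built from $\Lambda$. For $\gamma=0$ and $\tau=1$, the same bound holds for KRR restricted to the Krylov sketch, with a suitable ridge parameter. This estimator has no other tuning parameter. See Section~\ref{sec:upper}.
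\end{remark}

\subsection{Projection Dimensions for Specific Spectra}

We now apply the results to the H\"older source condition. Let $\nu_1>\nu_2>\cdots$ be the distinct elements of $\Lambda$.

\begin{corollary}\label{cor}
Let $\mu_i\asymp i^{-\beta}$ for $i\le n$, with $\beta>1$. Let $\phi(t)=t^{s/2}$ with $s>\gamma$, and fix $R,\sigma>0$.

\noindent(1) If $\nu_j\asymp j^{-a}$ and $\nu_j/\nu_{j+1}\le1+C/j$, then
\[
\Risk_m\asymp n^{-\frac{(s-\gamma)\beta}{s\beta+1}}+m^{-(a+2)(s-\gamma)} .
\]
The smallest dimension that preserves the optimal rate has order $n^{\beta/((a+2)(s\beta+1))}$.

\noindent(2) If $r_1\le\nu_j/\nu_{j+1}\le r_2$ for constants $r_2\ge r_1>1$, then this dimension has order $\log n$.
\end{corollary}

All these spectra have an effective dimension of order $n^{1/(s\beta+1)}$ at the optimal regularization level, yet their projection dimensions differ. A simple spectrum in case (1) has $a=\beta$. Multiplicities of order $j^{d-1}$ give $a=\beta d$. Eigenvalues $2^{-\beta j}$ with multiplicities $2^j$ fall under case (2). For conjugate gradients on noiseless problems, the exponent $a+2$ goes back to \citet{nemirovskiy84}, and \citet{velikanov24} proved it sharp for that method.

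\begin{remark}
The simulations of \citet{wang26} use $K(x,x')=\min\{x,x'\}$. On the grid $x_i=i/n$, its eigenvalues are $\mu_j=\big(2n\sin\frac{(2j-1)\pi}{4n+2}\big)^{-2}$, so case (1) applies with $a=\beta=2$. The necessary and sufficient dimension is $n^{1/(4s+2)}$, the square root of the effective dimension.
\end{remark}

\section{Conclusion}

In this paper, we have shown that randomization and adaptivity reduce the projection dimension by at most a constant factor relative to Krylov sketches, locally at every spectrum. The results count matrix--vector products in exact arithmetic, and they concern fixed design norms. Several questions remain open. First, for a real matrix with a simple and exactly known spectrum, we do not know whether the small change of multiplicities in Theorem~\ref{thm:lower} can be avoided. Second, the constants $4$ and $12$ are probably not optimal. Finally, under a random design the clusters of population eigenvalues split in the Gram matrix, and it would be useful to compute $\Delta_k$ for dot-product kernels in that setting.

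\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}

\section{The Polynomial Identity}\label{sec:identity}

We first show that a linear relation among distributions which holds for all fixed sketches also holds for adaptive ones.

\begin{lemma}\label{lem:adapt}
Let $\Gamma$ be a finite signed measure on pairs $(\omega,B)$, where $\omega$ lies in a Euclidean space and $B$ is a symmetric $N\times N$ matrix. Suppose that the image of $\Gamma$ under $(\omega,B)\mapsto(\omega,BV)$ is zero for every fixed $V\in\R^{N\times m}$. Given Borel maps $v_1,\dots,v_m$, define the transcript $w=(w_0,\dots,w_m)$ by
\[
w_0=\omega,\qquad w_l=Bv_l(w_0,\dots,w_{l-1}).
\]
Then the image of $\Gamma$ under $(\omega,B)\mapsto w$ is zero.
\end{lemma}

\begin{proof}
Assume first that the $v_l$ are continuous. Add independent $N(0,\eta^2I)$ noise to each $w_l$, including $w_0$, as soon as it is produced. Write $\varphi_\eta$ for the noise densities. The signed law of the noisy transcript has density
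\[
w\mapsto\int\varphi_\eta(w_0-\omega)\prod_{l=1}^m\varphi_\eta\big(w_l-Bv_l(w_0,\dots,w_{l-1})\big)\,d\Gamma(\omega,B).
\]
For a fixed $w$, the integrand is a bounded function of $(\omega,BV)$ for one fixed matrix $V=V(w)$. The density is therefore zero. As $\eta\to0$, the noisy transcript converges to the noiseless one. By dominated convergence, every bounded continuous function of the latter has $\Gamma$-integral zero.

Now let the $v_l$ be Borel, and let $\epsilon>0$. By the theorems of Lusin and Tietze, there is a continuous $\widetilde v_l$ that equals $v_l$ outside a set of measure at most $\epsilon$ for the image of $|\Gamma|$ under $(w_0,\dots,w_{l-1})$. By induction on $l$, the transcripts of $(v_l)$ and $(\widetilde v_l)$ agree outside a set of $|\Gamma|$-measure at most $m\epsilon$. The image of $\Gamma$ thus has total variation at most $2m\epsilon$, and $\epsilon$ is arbitrary.
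\end{proof}

A \emph{configuration} is a list of $N+2$ atoms $(d_i,b_i)\in[0,\infty)\times\R$, together with disjoint two-element sets of atoms $\pi_j$, $j\in J$, called \emph{pairs}. Both atoms of $\pi_j$ have the same value $d_i=\lambda_j$. \emph{Instance $j$} deletes this pair and rotates the rest:
\[
A=\sum_{i\notin\pi_j}d_io_io_i^\top,\qquad y=\sum_{i\notin\pi_j}b_io_i,
\]
where $(o_i)$ is a Haar distributed orthonormal basis of $\R^N$. We write $\PP_j$ and $\E_j$ for a run of a given $m$-sketch estimator on the input $(A,y)$.

\begin{proposition}\label{prop:identity}
(a) Let the $b_i$ be deterministic and vanish on all pairs. For each $j$, let $i(j)$ be an atom outside the pairs with $d_{i(j)}=\lambda_j$ and $b_{i(j)}\ne0$. If the expectations below exist, there is a polynomial $q$ of degree at most $2m$ such that
\[
\E_j\langle\widehat a,o_{i(j)}\rangle=b_{i(j)}\,q(\lambda_j)\qquad\text{for all }j\in J.
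\]
(b) Let $u(\lambda)=1+\varrho\lambda$ with $\varrho\ge0$. Let the $b_i\sim N(0,s_i)$, $s_i\ge0$, be independent of each other and of the basis, with $s_i=1/u(\lambda_j)$ on $\pi_j$. Let $F$ be an event determined by the seed, $y$ and the $m$ products. Then there is a polynomial $q$ of degree at most $2m+\deg u$ such that
\[
u(\lambda_j)\,\PP_j(F)=q(\lambda_j)\qquad\text{for all }j\in J.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a Gaussian representation.} In instance $j$, let $z_i$, $i\notin\pi_j$, be independent standard Gaussian vectors in $\R^N$. Put
\[
W=\sum_i z_iz_i^\top,\qquad B=\sum_i d_iz_iz_i^\top,\qquad c=\sum_i b_iz_i.
\]
Let $Z$ be the square matrix with columns $z_i$. Then $W^{-1/2}Z$ is orthogonal and its law is invariant under right multiplication by orthogonal matrices, so it is Haar distributed. We may therefore take
\[
o_i=W^{-1/2}z_i,\qquad A=W^{-1/2}BW^{-1/2},\qquad y=W^{-1/2}c.
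\]
Given $\omega=(W,c)$, a product with $A$ costs one product with $B$. For a fixed seed, everything that the estimator sees is thus a function of a transcript $w$ as in Lemma~\ref{lem:adapt}. The maps defining $w$ do not depend on $j$.

\emph{Step 2: fixed sketches.} Fix $V\in\R^{N\times m}$. Every linear functional of $(W,c,BV)$ has the form
\[
\mathcal L=\sum_{i\notin\pi_j}\big\{z_i^\top(\Theta+d_iY)z_i+b_i\,\xi^\top z_i\big\},\qquad Y=\tfrac12(V\Xi^\top+\Xi V^\top),
\]
where $\Theta$ is symmetric, $\xi\in\R^N$ and $\Xi\in\R^{N\times m}$. Let $T(\lambda)=I-2\ii(\Theta+\lambda Y)$, which is invertible for real $\lambda$. Since $Y$ has rank at most $2m$, \emph{every minor of $T(\lambda)$ is a polynomial of degree at most $2m$ in $\lambda$}. This applies to the determinant and to the entries of the adjugate $\operatorname{adj}T(\lambda)$.

For one atom $(d,b)$, the Gaussian integral gives
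\begin{align*}
\chi(d,b):=\E\,e^{\ii\{z^\top(\Theta+dY)z+b\xi^\top z\}}&=\det T(d)^{-1/2}\exp\big(-\tfrac12b^2\xi^\top T(d)^{-1}\xi\big),\\
\E\,z\,e^{\ii\{z^\top(\Theta+dY)z+b\xi^\top z\}}&=\ii b\,T(d)^{-1}\xi\;\chi(d,b).
\end{align*}
In case (a), let $\Phi$ be the product of $\chi(d_i,b_i)$ over all $N+2$ atoms. It does not depend on $j$. The pair $\pi_j$ contributes exactly $1/\det T(\lambda_j)$ to $\Phi$, so
\begin{equation}\label{eq:fourier}
\frac1{b_{i(j)}}\E_j\big[z_{i(j)}e^{\ii\mathcal L}\big]
=\ii\,\Phi\,\det T(\lambda_j)\,T(\lambda_j)^{-1}\xi
=\ii\,\Phi\,\operatorname{adj}T(\lambda_j)\,\xi .
\end{equation}
The right side is a polynomial of degree at most $2m$ in $\lambda_j$.

\emph{Step 3: adaptive sketches.} Let the real numbers $\kappa_j$ satisfy $\sum_j\kappa_jq(\lambda_j)=0$ whenever $\deg q\le2m$. Consider the vector-valued measure
\[
\Gamma(\cdot)=\sum_j\frac{\kappa_j}{b_{i(j)}}\,\E_j\big[z_{i(j)}\mathbf 1\{(\omega,B)\in\cdot\}\big].
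\]
By \eqref{eq:fourier}, its image under $(\omega,B)\mapsto(\omega,BV)$ has zero Fourier transform for every $V$. Lemma~\ref{lem:adapt}, applied to each coordinate, gives
\[
\sum_j\frac{\kappa_j}{b_{i(j)}}\,\E_j\langle H(w),z_{i(j)}\rangle=0
\]
for every bounded Borel map $H$. Take $H=W^{-1/2}\widehat a\,\mathbf 1\{\|W^{-1/2}\widehat a\|\le r\}$, average over the seed, and let $r\to\infty$. The integrands are dominated by $|\langle\widehat a,o_{i(j)}\rangle|$. Hence the vector $(\E_j\langle\widehat a,o_{i(j)}\rangle/b_{i(j)})_j$ is orthogonal to every such $\kappa$. This proves (a).

\emph{Step 4: Gaussian responses.} In case (b), averaging over $b_i$ turns $e^{\ii b_i\xi^\top z_i}$ into $e^{-s_i(\xi^\top z_i)^2/2}$. The factor of atom $i$ is then $\det(T(d_i)+s_i\xi\xi^\top)^{-1/2}$. With $\Phi$ the product of these $N+2$ factors, the matrix determinant lemma gives
\[
u(\lambda_j)\,\E_je^{\ii\mathcal L}=\Phi\cdot\big\{u(\lambda_j)\det T(\lambda_j)+\xi^\top\operatorname{adj}T(\lambda_j)\,\xi\big\}.
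\]
This is a polynomial of degree at most $2m+\deg u$ in $\lambda_j$. Let $\kappa$ annihilate the polynomials of that degree, and apply Lemma~\ref{lem:adapt} to $\Gamma=\sum_j\kappa_ju(\lambda_j)\PP_j((\omega,B)\in\cdot)$. Averaging over the seed gives $\sum_j\kappa_ju(\lambda_j)\PP_j(F)=0$, which proves (b).
\end{proof}

\section{Extrapolation from an Arbitrary Set of Nodes}

Weights $\ell_j$ on nodes $\lambda_j$ are \emph{exact for degree $k$} if $\sum_j\ell_jp(\lambda_j)=p(0)$ whenever $\deg p\le k$. On $k+1$ nodes $0<\lambda_0<\dots<\lambda_k$, the only such weights are the Lagrange weights
\[
\ell_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.
\]
The first lemma is classical.

\begin{lemma}\label{lem:nodes}
Let $k\ge1$. If $|S|>k$, then some $k+1$ nodes in $S$ have Lagrange weights with $\sum_j|\ell_j|=1/E_k(S)$. If $|S|\le k$, then $E_k(S)=0$. In both cases, $E_k(S)$ is attained by a polynomial whose roots are all real and at least $\min S$.
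\end{lemma}

\begin{proof}
For $|S|\le k$, take $\prod_{\nu\in S}(1-\lambda/\nu)$. Otherwise, by linear programming duality, $1/E_k(S)$ is the least $\ell^1$ norm of weights on $S$ that are exact for degree $k$. A basic optimal solution has at most $k+1$ nonzero entries. It cannot have fewer, since a polynomial with $p(0)=1$ could then vanish on its support. So it consists of Lagrange weights, whose signs alternate. For an optimal $p$, equality holds in $1=\sum_j\ell_jp(\lambda_j)\le E_k(S)\sum_j|\ell_j|$. Thus $p$ alternates in sign on the nodes and has $k$ roots between them.
\end{proof}

The next two lemmas hold for arbitrary positive nodes. The second one removes a factor polynomial in $m$ that a direct use of Proposition~\ref{prop:identity} would lose.

\begin{lemma}[Thinning]\label{lem:thin}
Let $c\ge2$ and $k\ge1$ be integers. Let $\lambda_0<\dots<\lambda_{ck}$ have Lagrange weights $\ell_j$, and put $M=\sum_j|\ell_j|$. Then the Lagrange weights $\ell'_j$ of the $k+1$ nodes with indices in
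\[
J=\{0\}\cup\{1,\,1+c,\,\dots,\,1+c(k-1)\}
\]
satisfy $\sum_{j\in J}|\ell_j'|\le2M$.
\end{lemma}

\begin{proof}
All factors of $\ell_0$ exceed one, so $0<\ell_0'\le\ell_0\le M$. Fix $j\in J\setminus\{0\}$ and put $a_i=\lambda_i/|\lambda_i-\lambda_j|$. These numbers increase for $i<j$. For $i>j$ they decrease and exceed one. Hence, for $i\in J\setminus\{0,j\}$,
\[
a_i^c\le a_ia_{i+1}\cdots a_{i+c-1}\quad(i<j),\qquad a_i^c\le a_{i-c+1}\cdots a_{i-1}a_i\quad(i>j).
\]
The blocks of the first kind partition $\{1,\dots,j-1\}$. Those of the second kind are disjoint subsets of $\{j+1,\dots,ck\}$. Multiplying gives $(|\ell_j'|/a_0)^c\le|\ell_j|/a_0$, and therefore
\[
|\ell_j'|\le a_0^{1-1/c}|\ell_j|^{1/c}\le\Big(1-\frac1c\Big)\frac{\lambda_0}{\lambda_j-\lambda_0}+\frac{|\ell_j|}c .
\]
Finally,
\[
\sum_{j\ge1}\frac{\lambda_0}{\lambda_j-\lambda_0}\le\prod_{j\ge1}\Big(1+\frac{\lambda_0}{\lambda_j-\lambda_0}\Big)=\ell_0\le M,
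\]
so the weights with $j\ge1$ have total size at most $M$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $k\ge1$, let $\lambda_0<\dots<\lambda_{2k}$ have Lagrange weights $\ell_j$, and put $M=\sum_j|\ell_j|$. There are a function $u(\lambda)=1+\varrho\lambda$ with $\varrho>0$ and weights $\widetilde\ell_j$ on these nodes, exact for degree $k+1$, such that
\[
\sum_j\frac1{u(\lambda_j)}\le4,\qquad\sum_j|\widetilde\ell_j|\,u(\lambda_j)\le6M .
\]
\end{lemma}

\begin{proof}
Define
\[
h(\lambda)=\prod_{i=1}^k\Big(1-\frac\lambda{\lambda_{2i}}\Big),\qquad
\varrho=\sum_{i=1}^k\frac1{\lambda_{2i}},\qquad
\widetilde h(\lambda)=\frac{1-h(\lambda)}{\varrho\lambda}.
\]
The polynomial $\widetilde h$ has degree $k-1$ and $\widetilde h(0)=1$. So the weights $\widetilde\ell_j=\ell_j\widetilde h(\lambda_j)$ are exact for degree $k+1$. Since $\sum_{j\ge2}1/\lambda_j\le2\varrho$, we have $\sum_j1/u(\lambda_j)\le2+2$.

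If $0<\varrho\lambda\le1$, all factors of $h$ lie in $[0,1]$. Then $1-\varrho\lambda\le h\le1$, and so $|\widetilde h|u\le2$. If $\varrho\lambda>1$, then $|\widetilde h|u\le2(1+|h|)$. The nonzero numbers $\ell_jh(\lambda_j)$ are precisely the weights $\ell_j'$ of Lemma~\ref{lem:thin} with $c=2$. Hence $\sum_j|\widetilde\ell_j|u(\lambda_j)\le2(M+2M)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

An estimator for noisy responses can be run on noiseless ones by drawing the noise from its seed. Lower bounds for $\sigma=0$ therefore hold for all $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t\in\Lambda$ with $E_{12m}(\Lambda_t)>0$, and put $M=1/E_{12m}(\Lambda_t)$. Lemma~\ref{lem:nodes} provides nodes $\lambda_0<\dots<\lambda_{12m}$ in $\Lambda_t$. Apply Lemma~\ref{lem:thin} with $c=3$, and then Lemma~\ref{lem:local} to the remaining $4m+1$ nodes $\lambda_j$, $j\in J$. This gives weights $\widetilde\ell_j$, exact for degree $2m+1$, and numbers $u_j=u(\lambda_j)\ge1$ with
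\[
\sum_{j\in J}1/u_j\le4,\qquad\sum_{j\in J}|\widetilde\ell_j|u_j\le12M .
\]

We build a configuration with $n+2$ atoms from the eigenvalues of $\K$. For each $j\in J\setminus\{0\}$, replace one copy of $\lambda_{j+1}$ and one copy of $\lambda_{j+2}$ by $\lambda_j$, and let these two atoms form $\pi_j$. Adjoin two new copies of $\lambda_0$ as $\pi_0$. For $j\in J$, let $i(j)$ be an original copy of $\lambda_j$, and set
\[
b_{i(j)}=\frac{R\phi(\lambda_j)}{2\sqrt{u_j}}.
\]
All other $b_i$ are zero. Every instance satisfies the source condition with $f^*=y$, because $\sum_jb_{i(j)}^2/\phi(\lambda_j)^2\le R^2$.

Every instance also lies in $\mathcal U(\K)$. To see this, count the eigenvalues that are at most $x$. The replacements raise this count by at most two, since the intervals $[\lambda_j,\lambda_{j+2})$ involved are disjoint. Adjoining $\pi_0$ and deleting $\pi_j$ raises it by zero or two. Hence $\mu_{i+4}\le\mu_i'\le\mu_i$, and each $\mu_i'$ is an eigenvalue of $\K$.

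Consider an estimator whose worst-case risk $r^2$ is finite. Let $q$ be given by Proposition~\ref{prop:identity}(a), and put $p(\lambda)=1-\lambda q(\lambda)$. In instance $j$, keep only the coordinate of the error along $o_{i(j)}$. Jensen's inequality gives
\[
r^2\ge\lambda_j^{-\gamma}\,\E_j\big(\lambda_j\langle\widehat a,o_{i(j)}\rangle-b_{i(j)}\big)^2
\ge\lambda_j^{-\gamma}b_{i(j)}^2p(\lambda_j)^2
\ge\frac{R^2\psi(t)^2p(\lambda_j)^2}{4u_j}.
\]
Since $\deg p\le2m+1$,
\[
1=p(0)=\sum_j\widetilde\ell_jp(\lambda_j)\le\frac{2r}{R\psi(t)}\sum_j|\widetilde\ell_j|\sqrt{u_j}\le\frac{24Mr}{R\psi(t)} .
\]
Thus $r\ge R\psi(t)E_{12m}(\Lambda_t)/24$. Maximizing over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
We may assume that $M=1/E_{4m+4}(S)$ is finite. Lemmas~\ref{lem:nodes} and~\ref{lem:local} give nodes $\lambda_0,\dots,\lambda_{4m+4}$ in $S$, a function $u$, and weights $\widetilde\ell_j$ exact for degree $2m+3$.

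Take the eigenvalues of $\K$ as atoms, and let two copies of $\lambda_j$ form $\pi_j$. Adjoin one more pair $\pi_*$ with value $\lambda_*=0$. Give the $b_i$ variance $1/u(\lambda_j)$ on $\pi_j$, variance $1=1/u(0)$ on $\pi_*$, and variance zero elsewhere. The matrix of instance $*$ is an orthogonal conjugate of $\K$.

Run the estimator on $y/\|y\|$ and multiply its output by $\|y\|$. With one further product, the event
\[
F=\big\{\|y-A\widehat a\|^2\le\epsilon\big\},\qquad\epsilon=\delta/(6M),
\]
is determined by the observations. In any instance $j\ne*$, the matrix annihilates the two directions of $\pi_*$. The residual therefore retains two independent standard Gaussian coordinates, and $\PP_j(F)\le\PP(\chi_2^2\le\epsilon)\le\epsilon/2$. Proposition~\ref{prop:identity}(b), with $m+1$ products, now gives
\[
\PP_*(F)=\sum_{j\ne*}\widetilde\ell_j\,u(\lambda_j)\,\PP_j(F)\le3M\epsilon=\delta/2 .
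\]
Moreover $\E_*\|y\|^2=2\sum_{j\ne*}1/u(\lambda_j)\le8$, so $\PP_*(\|y\|^2>16/\delta)\le\delta/2$. With probability at least $1-\delta$, the squared relative residual is thus at least $\epsilon\delta/16=\delta^2/(96M)$. By Fubini's theorem, the same holds for some fixed input.

For the second assertion, take $S=\Lambda_t$ and $\delta=1/2$. If $y$ is a unit vector in the corresponding eigenspaces, then $f^*=R\phi(t)y$ satisfies the source condition. After rescaling the estimator, the first assertion bounds the risk below by $R^2\phi(t)^2E_{4m+4}(\Lambda_t)/768$. It remains to use $E_k\ge E_k^2$ and to maximize over $t$.
\end{proof}

For Remark~\ref{rem:complex}, take the $z_i$ and $b_i$ circular complex Gaussian, with $\E|b_i|^2=2s_i$, and take $\Theta$ and $Y$ Hermitian. The rank of $Y$ is still at most $2m$. A single complex Gaussian vector contributes the determinant to the power $-1$ in Step~4. Each pair can therefore be replaced by one atom, and the rest of the argument is unchanged.

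\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Assume that the supremum $r^2$ is finite. Let $\lambda_1,\dots,\lambda_d$ be the elements of $\Lambda$ in whose eigenspaces $y$ has a nonzero component. Let $b_j$ be the norm of that component and $o_j$ its direction after rotation.

For $\mathbf k\in\{0,\dots,L\}^d$, let $D$ contain $2k_j$ copies of each $\lambda_j$, padded with zeros, and let $O$ be Haar distributed. For this random input put
\[
e_j(\mathbf k)=\lambda_j^{2-\gamma}\,\E\big(\langle\widehat a,o_j\rangle-g(\lambda_j)b_j\big)^2,
\qquad\text{so that}\quad\sum_je_j(\mathbf k)\le r^2 .
\]
Let $J=\{j:k_j\ge1\}$, and let $\mathbf k^{-j}$ be $\mathbf k$ with its $j$th entry lowered by one. Take the atoms of input $\mathbf k$, adjoin two zeros, and designate two of the copies of $\lambda_j$ in $D$ as $\pi_j$ for each $j\in J$. Instance $j$ of this configuration is input $\mathbf k^{-j}$. Proposition~\ref{prop:identity}(a) and Jensen's inequality give
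\begin{equation}\label{eq:subset}\sum_{j\in J}e_j(\mathbf k^{-j})\ \ge\ \min_{\deg q\le2m}\sum_{j\in J}\lambda_j^{2-\gamma}b_j^2\big(q(\lambda_j)-g(\lambda_j)\big)^2=:\mathcal A(J).
\end{equation}

Now draw the $k_j$ independently, with $\PP(k_j=l)$ proportional to $2^l$. Then $\PP(\mathbf k)=2\PP(\mathbf k^{-j})$, so the left side of \eqref{eq:subset} has mean at most $2r^2$. Also $\theta:=\PP(j\notin J)\le1/(8m+8)$.

Let $H$ be the orthogonal projection in $\R^d$ onto the vectors $(\lambda_j^{1-\gamma/2}b_jq(\lambda_j))_j$ with $\deg q\le2m$. Let $\zeta$ be the residual of the least squares problem on all $d$ nodes, so that $\|\zeta\|^2$ is the minimum in the theorem. For $v$ in the range of $H$, we have $\zeta\perp v$ and $v_j^2\le H_{jj}\|v\|^2$. Hence
\[
\sum_{j\in J}(\zeta_j+v_j)^2\ge\|\zeta\|^2-2\sum_{j\notin J}\zeta_j^2+\|v\|^2\Big(1-2\sum_{j\notin J}H_{jj}\Big).
\]
It follows that
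\[
\mathcal A(J)\ge\|\zeta\|^2\Big(1-2\sum_{j\notin J}H_{jj}\Big)-2\sum_{j\notin J}\zeta_j^2 ,
\]
the inequality being trivial when the bracket is negative. Since $\operatorname{Tr}H\le2m+1$, we get $\E\mathcal A(J)\ge(1-4\theta(m+1))\|\zeta\|^2\ge\|\zeta\|^2/2$. Thus $r^2\ge\|\zeta\|^2/4$.
\end{proof}

\section{Proofs of the Learning Rates}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants in this proof depend only on $\tau$. Fix $t_0>0$. We shall find $t\ge t_0$ with $\psi(t)\le\psi(t_0)\vee2\Delta_k$, and a polynomial $p$ of degree at most $m$ with $p(0)=1$, such that
\begin{equation}\label{eq:filter}
|p(\lambda)|\psi(\lambda)\lesssim\psi(t),\qquad|1-p(\lambda)|\lesssim1\wedge(\lambda/t)\qquad(\lambda\in\Lambda).
\end{equation}
If some $t\ge t_0\vee\mu_1$ satisfies $\psi(t)\le\psi(t_0)\vee2\Delta_k$, take $p=1$. Otherwise, by continuity, there is $t\in[t_0,\mu_1)$ with $\psi(t)=\psi(t_0)\vee2\Delta_k$.

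Let $t_1=\min\Lambda_t$, and let $Q$ attain $E_k(\Lambda_t)$ as in Lemma~\ref{lem:nodes}. Then $|Q|\le\Delta_k/\psi(t_1)\le1/2$ on $\Lambda_t$. Put $\varrho=|Q'(0)|$. As the roots of $Q$ are at least $t_1$,
\[
0\vee(1-\varrho\lambda)\le Q(\lambda)\le1\quad\text{on }[0,t_1],\qquad Q(-t)\ge1+\varrho t .
\]
In particular $\varrho t_1\ge1/2$. Define
\[
h(\lambda)=\frac1{1+\lambda/t}\Big(1+\frac{1-Q(\lambda)}{Q(-t)-1}\Big).
\]
The bracket vanishes at $-t$, so $h$ is a polynomial of degree less than $k$, and $h(0)=1$. The bounds on $Q$ give
\[
\frac1{1+\lambda/t}\le h(\lambda)\le1\quad\text{on }[0,t],\qquad
|h(\lambda)|\le\frac{t+2/\varrho}{\lambda}\quad\text{on }\Lambda_t .
\]

If $\varrho t\ge1$, take $p=h^\tau$. On $\Lambda_t$, Assumption~\ref{ass:order} gives $|p|\psi\le(3t/\lambda)^\tau\psi(\lambda)\le3^\tau\psi(t)$. If $\varrho t<1$, take $p=Qh^\tau$. On $\Lambda_t$ we then have
\[
|p(\lambda)|\psi(\lambda)\le\frac{\Delta_k}{\psi(t_1)}\Big(\frac{5t_1}\lambda\Big)^\tau\psi(\lambda)\le5^\tau\Delta_k\le5^\tau\psi(t).
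\]
In both cases $|p|\le5^\tau$ on $\Lambda_t$, while $0\le p\le1$ and $1-p\le(\tau+1)\lambda/t$ on $[0,t]$. This proves \eqref{eq:filter}.

Let $q(\lambda)=(1-p(\lambda))/\lambda$ and $\widehat a=q(\K')y$. The positive eigenvalues of any $\K'\in\mathcal U(\K)$ lie in $\Lambda$ and satisfy $\mu_i'\le\mu_i$. By \eqref{eq:filter}, the squared bias is $\lesssim R^2\psi(t)^2$, and the variance is
\[
\frac{\sigma^2}n\sum_{\mu_i'>0}(\mu_i')^{-\gamma}\big(1-p(\mu_i')\big)^2
\lesssim\frac{\sigma^2}{n\,t^\gamma}\sum_i\Big(1\wedge\frac{\mu_i}t\Big)
\lesssim\frac{\sigma^2\mathcal N(t_0)}{n\,t_0^\gamma}.
\]
Taking the infimum over $t_0$ completes the proof.
\end{proof}

For Remark~\ref{rem:krr}, use the ridge parameter $t$ found above. When $\gamma=0$ and $\tau=1$, the residual function $p_t(\lambda)=t/(\lambda+t)$ of full KRR also satisfies \eqref{eq:filter}, so full KRR obeys the same risk bound. Restricted KRR is the point of the Krylov space closest to full KRR in the squared seminorm $a^\top\K'(\K'+tI)a$, which dominates $\|\K'a\|^2$. Comparing with $q(\K')y$, its expected squared distance from full KRR is at most
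\[
\sum_{\mu_i'>0}\Big(1+\frac t{\mu_i'}\Big)(p-p_t)^2(\mu_i')\Big(\phi(\mu_i')^2w_i^2+\frac{\sigma^2}n\Big)
\lesssim R^2\phi(t)^2+\frac{\sigma^2\mathcal N(t)}n ,
\]
where $w_i$ are the coordinates of $w$ in the eigenbasis of $\K'$.

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\mathcal N(t)\lesssim t^{-1/\beta}$, we have $\mathfrak S\lesssim n^{-(s-\gamma)\beta/(s\beta+1)}$. The same quantity bounds $\Risk_n$ from below, by the standard hypercube argument. Indeed, give the first $d=\lfloor n^{1/(s\beta+1)}\rfloor$ spectral coordinates of $f^*$ independent values $\pm c/\sqrt n$. The source condition holds for small $c$, and the Bayes risk is $\gtrsim n^{-1}\sum_{i\le d}\mu_i^{-\gamma}$. It remains to estimate $\Delta_k$. Bounded values of $m$ are covered by the estimator $\widehat a=0$.

\emph{Case (1), upper bound.} If $k\ge|\Lambda|$ or $t\ge\nu_k$, then $E_{2k}(\Lambda_t)=0$. Otherwise, multiply $\prod_{j\le k}(1-\lambda/\nu_j)$ by the Chebyshev residual polynomial of degree $k$ for $[t,\nu_k]$. This gives
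\[
E_{2k}(\Lambda_t)\le2\exp\big(-2k\sqrt{t/\nu_k}\big).
\]
Hence $\Delta_{2k}^2\lesssim(\nu_k/k^2)^{s-\gamma}\asymp k^{-(a+2)(s-\gamma)}$.

\emph{Case (1), lower bound.} Let $j_0=C_1k$ for a large integer $C_1$. Put $b=\nu_{j_0}$, and let $t$ be the largest element of $\Lambda$ not exceeding $b/j_0^2$. If $b$ or $t$ does not exist, then $k^{-(a+2)}\lesssim\mu_n\asymp n^{-\beta}$, and the statistical term dominates. Otherwise $t\asymp k^{-(a+2)}$. Moreover, every point of $[0,1]$ is within $C_2/j_0$ of some $\sqrt{\nu/b}$ with $\nu\in\Lambda\cap[t,b]$, where $C_2$ does not depend on $C_1$.

Let $\deg p\le k$ and $p(0)=1$. Put $P(\lambda)=p(\lambda)(1-\lambda/b)^k$ and $P_*=\max_{[0,b]}|P|\ge1$. On $[0,b/2]$ we have $|p|\le2^kP_*$. Chebyshev's growth bound then gives $|p|\le12^kP_*$ on $[0,b]$, so the maximum $P_*$ is attained in $[0,11b/12]$.

The function $\theta\mapsto P(b\sin^2(\theta/2))$ is a trigonometric polynomial of degree at most $2k$. By Bernstein's inequality, its derivative is at most $2kP_*$ in absolute value. If $C_1$ is large, some $\nu\in\Lambda\cap[t,b]$ lies within $1/(4k)$ of the maximizer in the variable $\theta$. At this node, $|p(\nu)|\ge|P(\nu)|\ge P_*/2$. Thus $E_k(\Lambda_t)\ge1/2$, and $\Delta_k^2\gtrsim k^{-(a+2)(s-\gamma)}$.

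\emph{Case (2).} For $k<|\Lambda|$, list $\nu_{k+1},\dots,\nu_1$ as $\lambda_0<\dots<\lambda_k$. Their Lagrange weights satisfy
\[
|\ell_j|\le r_1^{-j(j+1)/2}\prod_{i\ge1}(1-r_1^{-i})^{-2}.
\]
Hence $E_k(\Lambda_{\nu_{k+1}})\gtrsim1$, whereas $E_k(\Lambda_t)=0$ for $t\in\Lambda$ with $t>\nu_{k+1}$. It follows that $\Delta_k^2\asymp\nu_{k+1}^{s-\gamma}$. This first falls to the statistical rate at $k\asymp\log n$.
\end{proof}

\end{document}
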